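# Sharp Conditioning Thresholds for Double Tracking under Decentralized Generalized Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double tracking algorithm CDADT of Wang, Xiao and Liu solves problems with a distributed constraint $\sum_i X^\top M_iX=I_p$ by following an approximate gradient of an exact penalty function. A linear change of variables does not affect the exactness of this function. We show that it can destroy the convergence of the algorithm, however small the stepsize, and we determine when this happens. Let $\kappa$ be the condition number of $\sum_iM_i$. For general smooth objectives, a penalty parameter of order $\kappa^{1/2}$ suffices on every network. Below this order, the iterates can stay away from stationarity forever. For canonical correlation analysis with three or more components, the threshold for local convergence has order $\kappa^{1/6}$. Below it, the solution can be missed from almost every initial point, and a strict saddle can attract the iterates linearly. With one or two components there is no such threshold. Finally, we remove the dependence on $\kappa$ by a correction that needs no additional communication.

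## 1 Introduction

When the samples of a statistical problem are spread over a network, the covariance matrix that normalizes its solution is spread over the network too. For $d$ agents, this leads to the problem

$$
\min_{X\in\mathbb R^{n\times p}}\ f(X):=\sum_{i=1}^d f_i(X)\qquad \text{s.t.}\quad \sum_{i=1}^d X^\top M_iX=I_p. \tag{1.1}
$$

Agent $i$ holds a function $f_i$ with a locally Lipschitz gradient and a symmetric matrix $M_i$. The sum $M:=\sum_iM_i$ is positive definite, with condition number $\kappa$.

**Canonical Correlation Analysis (CCA).** The main example is

$$
f(X)=-\tfrac12\operatorname{tr}(X^\top\Sigma X),\qquad
\Sigma=\begin{bmatrix}\Sigma_{11}&\Sigma_{12}\\ \Sigma_{12}^\top&\Sigma_{22}\end{bmatrix}\succeq0,\qquad
M=\begin{bmatrix}\Sigma_{11}&0\\0&\Sigma_{22}\end{bmatrix}, \tag{1.2}
$$

where $\Sigma$ is the pooled Gram matrix of two views of the data.

Wang, Xiao and Liu [1] proposed the algorithm CDADT for (1.1). It starts from an exact penalty function with parameter $\beta>0$. The gradient of this function involves $\nabla f$ at a point that depends on $M$, which no agent knows, so CDADT evaluates $\nabla f$ at the current iterate instead. The convergence theorem in [1] requires $\beta$ to be large in terms of both $M$ and the network. Yet the CCA experiment there behaves almost identically for $\beta$ ranging from $0.01$ to $100$.

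In the variable $Y=M^{1/2}X$, the matrix $M$ disappears from both the constraint and the penalty function. Together with the experiment, this suggests that $M$ has no real influence on the admissible values of $\beta$. We ask whether that is so: *can a fixed penalty parameter work however the data are conditioned, and if not, how fast must it grow with $\kappa$?*

### 1.1 Related Works

Constraint dissolving penalties were introduced in [2]. Their exactness for generalized orthogonality constraints is studied further in [3, 4]. Those results describe the penalty function, and do not determine the behavior of an iteration that only approximates its gradient.

Approximate directions appear in the method PLAM [5] and, for decentralized problems with $M=I_n$, in [6]. The closest work besides [1] is [7]. It extends PLAM to general $M$, observes that $M$ acts as a preconditioner in the variable $Y$, and states convergence for sufficiently large $\beta$. The landing method of [8] uses a direction tangent to the level sets of the constraint, and converges for every positive penalty parameter. We know of no earlier result showing that the penalty of CDADT or PLAM must grow with $\kappa$.

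Several of our tools are classical. The tracking estimates follow the usual analysis of dynamic average consensus [9, 10], and our use of null sets follows [11]. Stability of a matrix under positive definite multipliers is the subject of the theory of inertia and $H$-stability [12, 13]. The cycle product in Section 5.3 is the one in Kolmogorov's reversibility criterion [14].

### 1.2 Contributions

The penalty must grow with $\kappa$, at a rate that depends on the class of problems. The table gives the worst-case order of the required $\beta$, where $L$ is the smoothness constant of Assumption 1.

| Problems | Property of CDADT | Required $\beta$ | Theorems |
|---|---|---|---|
| smooth $f$ | convergence to stationarity | $\Theta(L\kappa^{1/2})$ | 4.5, 4.6 |
| CCA, $p\ge3$ | the solution attracts and saddles repel | $\Theta(\kappa^{1/6})$ | 5.2, 5.4 |
| CCA, $p\le2$ | the solution attracts and saddles repel | any $\beta>0$ | 5.2 |

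Our sufficient conditions do not involve the network or the splitting of the data. In comparison, the condition in [1], normalized by $\sigma_{\min}(M)=1$, contains a term proportional to $\kappa$ and another that diverges as the spectral gap of the network closes.

The failures cannot be cured by reducing the stepsize. In Theorem 4.6, the Riemannian gradient stays above a fixed multiple of $L$ at every iteration. In Theorem 5.4, CDADT converges linearly to the wrong canonical subspace from an open set of initial points.

The gradient approximation is the cause of these failures, and it can be avoided. Each agent can estimate the correct evaluation point from a variable that it already tracks. The corrected algorithm converges under a condition on $\beta$ that is free of $\kappa$.

### 1.3 Organization

Section 2 fixes the setting, and Section 3 describes CDADT and its correction. Section 4 treats general objectives, and Section 5 treats CCA. Section 6 concludes.

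## 2 Preliminaries

This section introduces the notation and the coordinates in which the effect of $\kappa$ can be isolated.

### 2.1 Notations

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm, $\|\cdot\|_2$ the spectral norm, and $\circ$ the entrywise product. We put $\operatorname{sym}(A)=(A+A^\top)/2$, and $a\lesssim b$ means $a=O(b)$.

A statement holds *for small $\eta$* if it holds for all $\eta\in(0,\eta_0]$. Here $\eta_0$ may depend on the local data, the network and $\beta$, but is uniform over the initial points under consideration.

### 2.2 Network Setting

The agents communicate through a symmetric doubly stochastic matrix $W$ with $\lambda_W:=\|W-\mathbf 1\mathbf 1^\top/d\|_2<1$. For local variables $X_1,\dots,X_d$, we write $\mathbf X$ for their stack and $\bar X$ for their average, and we put $\mathbf W=W\otimes I_n$.

### 2.3 Stationarity

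As in [1], a feasible $X$ is stationary if

$$
\operatorname{grad}f(X):=M^{-1}\nabla f(X)-X\operatorname{sym}(X^\top\nabla f(X))
$$

vanishes. Let $\mathcal P(X)=X(X^\top MX)^{-1/2}$. A point $X$ is $\epsilon$-stationary if $\|\operatorname{grad}f(\mathcal P(X))\|$ and $\|X^\top MX-I_p\|$ are both at most $\epsilon$. We write $\mathcal R_t=\{X:\|X^\top MX-I_p\|\le t\}$.

### 2.4 Constraint Dissolving Operator and Whitening

The constraint dissolving operator and the penalty function of [2] are

$$
\mathcal A(X)=\tfrac12X(3I_p-X^\top MX),\qquad h(X)=f(\mathcal A(X))+\tfrac\beta4\|X^\top MX-I_p\|^2 .
$$

We use the whitened quantities

$$
Y=M^{1/2}X,\qquad g(Y)=f(M^{-1/2}Y),\qquad C=Y^\top Y-I_p .
$$

Then $h=g(Y-\frac12YC)+\frac\beta4\|C\|^2$, so the exactness of $h$ is a property of $g$ and $\beta$ alone. We therefore measure smoothness through $g$.

**Assumption 1.** On $\{Y:\|Y\|_2\le2\}$, the gradient $\nabla g$ is $L$-Lipschitz and satisfies $\|\nabla g\|\le L$.

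The constant $L$ is invariant under invertible linear changes of the variable $X$.

## 3 Algorithm Development

This section writes CDADT and its correction in a common form.

### 3.1 Gradient Approximation

Define

$$
\Phi(X,U,V)=\tfrac12U(3I_p-X^\top V)-V\operatorname{sym}(X^\top U)+\beta V(X^\top V-I_p).
$$

The gradient of $h$ and its approximation in [1] are

$$
\nabla h(X)=\Phi(X,\nabla f(\mathcal A(X)),MX),\qquad H(X)=\Phi(X,\nabla f(X),MX).
$$

With $\mathcal T_Y(D)=D(I_p-\frac12C)-Y\operatorname{sym}(Y^\top D)$, we have

$$
H(X)=M^{1/2}G(Y),\qquad G(Y)=\mathcal T_Y(\nabla g(Y))+\beta YC. \tag{3.1}
$$

Replacing $\nabla g(Y)$ by $\nabla g(Y-\frac12YC)$ in (3.1) gives $\nabla h$. A step $X-\eta H(X)$ corresponds to $Y-\eta MG(Y)$, so $M$ enters only as a multiplier of the field $G$.

### 3.2 Algorithm Description

Each agent starts from $X_i=X_{\rm init}$, $V_i=M_iX_{\rm init}$ and $U_i=\nabla f_i(Z_i)$, and iterates

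$$
\begin{aligned}
X_i^{+}&=\textstyle\sum_jW_{ij}\big(X_j-\eta\,\Phi(X_j,dU_j,dV_j)\big),\\
V_i^{+}&=\textstyle\sum_jW_{ij}\big(V_j+M_jX_j^+-M_jX_j\big),\\
U_i^{+}&=\textstyle\sum_jW_{ij}\big(U_j+\nabla f_j(Z_j^+)-\nabla f_j(Z_j)\big).
\end{aligned}
$$

The two algorithms differ only in the evaluation point $Z_i$.

- **CDADT** [1] takes $Z_i=X_i$. Its field is $F=H$.
- **The corrected algorithm** takes $Z_i=\frac12X_i(3I_p-dX_i^\top V_i)$. Its field is $F=\nabla h$.

Both use one local gradient and three exchanges of $n\times p$ matrices per iteration.

## 4 Convergence Analysis

We first transfer properties of the field $F$ to the decentralized iteration, with no condition on $\beta$. We then determine the threshold for general objectives. In Sections 4.1–4.4, implied constants are independent of $k$ and $\eta$, and $F_k=F(\bar X^{(k)})$.

### 4.1 Consensus and Tracking Errors

Let $x_k,v_k,u_k$ be the norms of the deviations of $\mathbf X^{(k)},\mathbf V^{(k)},\mathbf U^{(k)}$ from their stacked averages.

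**Lemma 4.1.** *For every compact set $\mathcal K$, there are $\vartheta,\varepsilon\in(0,1)$ such that the following holds for small $\eta$, with $e_k=x_k+\varepsilon v_k+\varepsilon^2u_k$. If $\bar X^{(0)},\dots,\bar X^{(k)}\in\mathcal K$, then*

$$
\bar X^{(k+1)}=\bar X^{(k)}-\eta\big(F_k+O(e_k)\big),\qquad
e_{k+1}\le\vartheta e_k+O(\eta\|F_k\|),\qquad e_k\lesssim\vartheta^k+\eta .
$$

*Proof.* We first bound all variables. Let $\mathbf D^{(j)}$ stack the matrices $M_iX_i^{(j)}$. Then $\mathbf E^{(j)}=\mathbf V^{(j)}-\mathbf W\mathbf D^{(j)}$ has zero average and satisfies

$$
\mathbf E^{(j+1)}=\mathbf W\mathbf E^{(j)}+\mathbf W(\mathbf W-I)\mathbf D^{(j)}.
$$

Hence $\|\mathbf V^{(l)}\|\le3(1-\lambda_W)^{-1}\max_{j\le l}\|\mathbf D^{(j)}\|$. The same bound relates $\mathbf U$ to the stacked local gradients.

Suppose that $x_j\le1$ and $\operatorname{dist}(\bar X^{(j)},\mathcal K)\le1$ for all $j\le l$. Then $\mathbf V$, $\mathbf Z$, $\mathbf U$ and the local directions are, in turn, uniformly bounded up to time $l$. If $\bar X^{(l)}\in\mathcal K$ and $\eta$ is small, we get $x_{l+1}\le\lambda_Wx_l+O(\eta)\le1$ and $\operatorname{dist}(\bar X^{(l+1)},\mathcal K)\le1$. By induction, all variables up to time $k+1$ lie in a fixed compact set, on which all the maps involved are Lipschitz.

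Averaging the updates gives $d\bar V=\sum_iM_iX_i$ and $d\bar U=\sum_i\nabla f_i(Z_i)$. So each local direction equals $F_k+O(x_k+v_k+u_k)$, which proves the first assertion. Put $t_k=\eta(\|F_k\|+x_k+v_k+u_k)$. The increment of $\mathbf X$ is $O(x_k+t_k)$, and those of $\mathbf V$ and $\mathbf Z$ are $O(x_k+v_k+t_k)$. Therefore

$$
x_{k+1}\le\lambda_Wx_k+O(t_k),\quad
v_{k+1}\le\lambda_Wv_k+O(x_k+t_k),\quad
u_{k+1}\le\lambda_Wu_k+O(x_k+v_k+t_k).
$$

Choosing first $\varepsilon$ and then $\eta$ small gives the second assertion with $\vartheta=(1+\lambda_W)/2$. Iterating it gives the third. ∎

### 4.2 Boundedness of Iterates

**Lemma 4.2.** *Let $\psi_1,\dots,\psi_r$ be smooth on an open set, let $\psi=\max_j\psi_j$, and let $a<b$. Suppose that $\mathcal K=\{\psi\le b\}$ is compact, and that $\langle\nabla\psi_j,F\rangle>0$ on $\mathcal K\cap\{\psi_j\ge a\}$ for each $j$. Then, for small $\eta$, $\psi(X_{\rm init})\le a$ implies $\bar X^{(k)}\in\mathcal K$ for all $k$.*

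*Proof.* By compactness, the inner products in the hypothesis are at least some $\alpha>0$. While the averages remain in $\mathcal K$, Lemma 4.1 gives

$$
\psi_j(\bar X^{(k+1)})=\psi_j(\bar X^{(k)})-\eta\big(\langle\nabla\psi_j(\bar X^{(k)}),F_k\rangle+O(\vartheta^k+\eta)\big).
$$

Fix $k_0$ so that the error term is at most $\alpha$ in modulus for $k\ge k_0$ and small $\eta$. During the first $k_0$ steps, $\psi\le a+O(k_0\eta)\le b$. Afterwards, a step from $\{\psi_j<a\}$ ends with $\psi_j\le a+O(\eta)\le b$, and a step from $\{\psi_j\ge a\}$ does not increase $\psi_j$. ∎

### 4.3 Sufficient Descent

**Lemma 4.3.** *Let $E$ have a Lipschitz gradient near a compact set $\mathcal K$. Suppose that $\langle\nabla E,F\rangle\ge\alpha\|F\|^2$ and $\|\nabla E\|\lesssim\|F\|$ on $\mathcal K$, with $\alpha>0$. Then there is $c_1>0$ such that, for small $\eta$, the quantity $E_k=E(\bar X^{(k)})+c_1\eta e_k^2$ satisfies*

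$$
E_{k+1}\le E_k-\tfrac12\alpha\eta\|F_k\|^2-\eta e_k^2
$$

*whenever $\bar X^{(0)},\dots,\bar X^{(k)}\in\mathcal K$.*

*Proof.* Lemma 4.1, Taylor's theorem and Young's inequality give a constant $c_2$ with

$$
E(\bar X^{(k+1)})\le E(\bar X^{(k)})-\tfrac34\alpha\eta\|F_k\|^2+c_2\eta e_k^2,\qquad
e_{k+1}^2\le\vartheta e_k^2+O(\eta^2\|F_k\|^2).
$$

Take $c_1=(c_2+1)/(1-\vartheta)$. ∎

### 4.4 Global Convergence

**Lemma 4.4.** *Let Assumption 1 hold and let $\beta>2L$. On $\mathcal R_{1/3}$, for either choice of $F$,*

$$
\|M^{-1/2}F\|\ge(\beta-2L)\|YC\|,\qquad
\|\nabla h-H\|\le\frac{5L\sqrt\kappa}{4(\beta-2L)}\,\|H\| .
$$

*Proof.* The squared singular values of $Y$ lie in $[2/3,4/3]$. Hence $\|\mathcal T_Y(D)\|\le\frac52\|D\|$ and $\|Y-\frac12YC\|_2\le1$. As in [1, Lemma 3.1], expansion gives

$$
\langle\mathcal T_Y(D),YC\rangle=-\tfrac32\langle D,YC^2\rangle ,
$$

whose modulus is at most $2\|D\|\|YC\|^2$. Pairing $M^{-1/2}F$ with $YC$ proves the first inequality. Also

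$$
\|M^{-1/2}(\nabla h-H)\|=\big\|\mathcal T_Y\big(\nabla g(Y-\tfrac12YC)-\nabla g(Y)\big)\big\|\le\tfrac54L\|YC\|,
$$

and the second inequality follows from the first. ∎

**Theorem 4.5.** *Let Assumption 1 hold and let $X_{\rm init}\in\mathcal R_{1/6}$. Run CDADT with $\beta\ge20L\sqrt\kappa$, or the corrected algorithm with $\beta\ge100L\sqrt p$. Then, on every network and for small $\eta$, the consensus and tracking errors tend to zero, and every accumulation point of the bounded sequence $\bar X^{(k)}$ is stationary. For fixed $\eta$, an $\epsilon$-stationary point is reached within $O(\epsilon^{-2})$ iterations.*

*Proof.* Consider CDADT first. Let $\psi=\frac14\|C\|^2$, so that $\nabla\psi=M^{1/2}YC$. If $1/6\le\|C\|\le1/3$, then

$$
\langle\nabla\psi,H\rangle\ge\|\nabla\psi\|\Big(\tfrac\beta6\sqrt{\tfrac23\sigma_{\min}(M)}-\tfrac52L\sqrt{\sigma_{\max}(M)}\Big)>0 .
$$

By Lemma 4.2, the averages stay in $\mathcal R_{1/3}$. There $\|\nabla h-H\|\le\frac12\|H\|$ by Lemma 4.4, so Lemma 4.3 applies with $E=h$.

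For the corrected algorithm, Lemma 4.3 applies directly with $E=h$ and $\mathcal K=\mathcal R_{1/3}$. Suppose that the averages lie in $\mathcal R_{1/3}$ up to time $k$. The next one lies in $\mathcal R_{1/2}$, where $\|Y-\frac12YC\|_2\le1$ and hence $|f(\mathcal A(X))-f(0)|\le L\sqrt p$. Since $h(\bar X^{(k+1)})\le h(X_{\rm init})+O(\eta)$, it satisfies

$$
\tfrac\beta4\|C\|^2\le\tfrac\beta{144}+2L\sqrt p+O(\eta)\le\tfrac\beta{36}.
$$

So these averages also stay in $\mathcal R_{1/3}$.

In both cases, summing Lemma 4.3 gives $\sum_k(\|F_k\|^2+e_k^2)\lesssim1/\eta$. On $\mathcal R_{1/3}$, Lemma 4.4 yields $\|X-\mathcal P(X)\|\lesssim\|C\|\lesssim\|F(X)\|$. As $F=M\operatorname{grad}f$ at feasible points, we also have $\|\operatorname{grad}f(\mathcal P(X))\|\lesssim\|F(X)\|$. All assertions follow. ∎

### 4.5 Failure Below the Threshold

We now show that the factor $\sqrt\kappa$ is necessary. In the example, the approximation error keeps two coordinates rotating rapidly. The gradient in the other two coordinates is always large, but it rotates too, and its effect averages to zero.

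**Theorem 4.6.** *There is an absolute constant $c_0>0$ such that, for all $\beta\ge L>0$, there is a problem with $n=4$, $p=1$ and the following properties.*

1. *Assumption 1 holds, $\sigma_{\min}(M)=1$, and $\sqrt\kappa\le\beta/(c_0L)$.*
2. *There is an open subset of $\mathcal R_{1/6}$ containing feasible points such that CDADT, started in this set, satisfies*
$$
\|\operatorname{grad}f(\mathcal P(\bar X^{(k)}))\|\ge c_0L\qquad\text{for all }k .
$$
*This holds for every network, every splitting of $f$ and $M$, and small $\eta$.*

*Proof.* We construct examples for all $\beta\ge\beta_0$ with $\kappa=\beta^2/2$, smoothness constant $L_0$ and gradient norm at least $1/3$, where $\beta_0$ and $L_0$ are absolute. This suffices, because multiplying both $f$ and $\beta$ by $t=L/\max\{L_0,\beta_0\}$ multiplies $H$ by $t$.

**Step 1: Periodic functions.** Primes denote derivatives in an angle $\phi$. Put

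$$
\mathbf e=(\cos\phi,\sin\phi)^\top,\quad \varrho=2+\cos3\phi,\quad \nu=2-\sin3\phi,\quad b=\varrho\,\mathbf e,\quad A=\nu^2\,b\,b'^\top .
$$

The functions $\varrho$ and $\nu$ contain only frequencies divisible by three. On the other hand, $\mathbf e$ has frequency one, while $\mathbf e\mathbf e^\top-\frac12I_2$ and $\operatorname{sym}(\mathbf e\mathbf e'^\top)$ have frequency two. Hence

$$
\int_0^{2\pi}\nu b\,d\phi=0,\qquad
\int_0^{2\pi}\operatorname{sym}(A)\,d\phi=\tfrac12I_2\int_0^{2\pi}\nu^2\varrho\varrho'\,d\phi=12\pi I_2 .
$$

For a small absolute constant $\varepsilon>0$, we can thus define periodic functions $\zeta$ and $\Pi$ by

$$
\zeta'=-\varepsilon\nu b,\quad \zeta(0)=0,\qquad
\Pi'=\varepsilon^2\big(2\operatorname{sym}(A)-12I_2\big),\quad \Pi(0)=I_2 .
$$

Then $\Pi=I_2+O(\varepsilon^2)$, and we may assume $\frac12I_2\preceq\Pi\preceq2I_2$. Consider the system

$$
\dot\phi=\frac1{\varepsilon\nu}-b'^\top\xi,\qquad \dot\xi=-\frac\varepsilon\nu A\xi \tag{4.1}
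$$

for $\xi\in\mathbb R^2$ with $\|\xi\|\le2$. Along it,

$$
\frac{d}{dt}\,\xi^\top\Pi\xi=\Big(-\frac{12\varepsilon}\nu+O(\varepsilon^2)\Big)\|\xi\|^2\le-3\varepsilon\|\xi\|^2 \tag{4.2}
$$

if $\varepsilon$ is small enough. We fix such an $\varepsilon$.

Let $s_0=(1/\sqrt2,0)^\top$ and $\ell=a\sin\phi$. Since $\int_0^{2\pi}(s_0^\top b)\cos\phi\,d\phi>0$, we can choose the constant $a$ so that

$$
\chi'=-\frac1{\varepsilon\nu}-b'^\top\zeta-(s_0^\top b)\,\ell' \tag{4.3}
$$

has a periodic solution $\chi$. None of these functions depends on $\beta$.

**Step 2: The problem.** Take $M=\operatorname{diag}(\kappa,\kappa,1,1)$ with $\kappa=\beta^2/2$. Write $Y=(r\mathbf e(\phi),s)$ with $s\in\mathbb R^2$, so that $C=r^2+\|s\|^2-1$. The variables $(\phi,s,C)$ are coordinates on a fixed neighborhood of the circle $\{s=s_0,\ C=0\}$. There we define

$$
g=b(\phi)^\top(s-s_0)+C\,\ell(\phi)+\beta^{-1}\chi(\phi).
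$$

Multiply $g$ by a fixed smooth cutoff equal to one near the circle. Assumption 1 then holds with an absolute constant $L_0$ for all $\beta\ge1$.

Near the circle, $\nabla g=(g_\phi\mathbf e'/r,\,b)+2\ell Y$, where $g_\phi$ is the partial derivative in these coordinates. So (3.1) gives

$$
G=(1-\tfrac12C)\,(g_\phi\mathbf e'/r,\ b)+\sigma Y,\qquad \sigma:=(\beta-3\ell)C-s^\top b .
$$

The flow $\dot X=-\beta^{-1}H$, that is, $\dot Y=-\beta^{-1}MG$, reads

$$
\dot\phi=-\frac{1-C/2}{2r^2}\,\beta g_\phi,\qquad
\beta\dot s=-(1-\tfrac12C)\,b-\sigma s,\qquad
\dot C=-\beta r^2\sigma+2s^\top\dot s . \tag{4.4}
$$

**Step 3: A trapping region.** Near the circle, set

$$
\xi=\beta(s-s_0)-\zeta(\phi),\qquad \psi_1=\xi^\top\Pi(\phi)\xi,\qquad\psi_2=\beta^2\sigma^2 .
$$

For large $\beta$, the set $\mathcal K=\{\psi_1\le2,\ \psi_2\le2\}$ is compact and is parametrized by $(\phi,\xi,\sigma)$. On it,

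$$
s=s_0+O(\beta^{-1}),\qquad \beta C=s_0^\top b+O(\beta^{-1}),\qquad r^2=\tfrac12+O(\beta^{-1}).
$$

By (4.3), $\beta g_\phi=b'^\top\xi-1/(\varepsilon\nu)+O(\beta^{-1})$. Using (4.4) and $\dot\xi=\beta\dot s-\zeta'\dot\phi$, we see that $(\phi,\xi)$ obeys (4.1) up to errors $O(\beta^{-1})$. So (4.2) gives $\dot\psi_1<0$ wherever $\psi_1\ge1$. Differentiating $\sigma$ gives

$$
\dot\sigma=-\beta(\beta-3\ell)r^2\sigma+O(1),
$$

so $\dot\psi_2<0$ wherever $\psi_2\ge1$. By Lemma 4.2, the averages stay in $\mathcal K$ if they start in the open set $\{\psi_1<1,\ \psi_2<1\}$. This set contains a feasible point, because $C$ changes sign along the closed curve $\{\xi=0,\ \sigma=0\}$.

Finally, for $X\in\mathcal K$, the last two coordinates of $\operatorname{grad}f(\mathcal P(X))$ are

$$
b-(s_0^\top b)s_0+O(\beta^{-1})=(b_1/2,\ b_2)^\top+O(\beta^{-1}).
$$

Since $\|b\|\ge1$, their norm is at least $1/3$ for large $\beta$. ∎

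**Remark 1.** The PLAM direction of [7] omits the factor $1-\frac12C$. This replaces $3\ell$ by $2\ell$ in $\sigma$ and changes none of the estimates. So Theorem 4.6 holds for PLAM as well.

**Remark 2.** The order $\sqrt\kappa$ is needed even for local stability with a quadratic objective. For $\beta\ge1$, take

$$
g(y)=(y_1-1)y_2+\frac{y_2^2}{64\beta},\qquad M=\begin{bmatrix}1&-4\beta\\-4\beta&32\beta^2\end{bmatrix}.
$$

Then $\kappa\le69\beta^2$, and $(1,0)$ is a nondegenerate local minimizer of $g$ on the unit circle. The Jacobian of $G$ there has rows $(2\beta,0)$ and $(1,1/(32\beta))$. The Jacobian of $MG$ therefore has trace $-\beta$, and the minimizer is unstable.

## 5 Canonical Correlation Analysis

For CCA the exponent drops from $1/2$ to $1/6$. We first reduce stability to an eigenvalue problem, and then prove matching bounds.

### 5.1 Linearization

For (1.2), $g(Y)=-\frac12\operatorname{tr}(Y^\top BY)$ with $B=M^{-1/2}\Sigma M^{-1/2}$. The eigenvalues of $B$ are $1\pm\rho_i$, where $\rho_i\in[0,1]$ are the canonical correlations, and possibly $1$. A stationary point is an orthonormal basis of an invariant subspace of $B$. After an orthogonal change of coordinates, applied to $M$ as well, we have

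$$
B=\operatorname{diag}(\Lambda,B_\perp),\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p),
$$

with $B_\perp$ diagonal, and the point belongs to the *orbit* $\mathcal O=\{[I_p;0]\,Q:\ Q^\top Q=I_p\}$. The semicolon denotes vertical stacking.

The orbit is *nondegenerate* if $\Lambda$ and $B_\perp$ have no common eigenvalue. Its *index* is then the number of pairs $(i,j)$ with $\lambda_i<(B_\perp)_{jj}$. An orbit of index zero is the solution set, and an orbit of positive index consists of strict saddles. We use the following terms for CDADT.

- The orbit is **attracting** if it has a neighborhood from which all agents converge linearly to a common point of the orbit, for every network, every splitting of the data and small $\eta$.
- The orbit is **repelling** if, when the agents hold identical data, the initial points whose iterates approach it form a Lebesgue null set, for every $\eta>0$.

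By the polar decomposition, each $Y$ near $\mathcal O$ is uniquely $[I_p+S;Z]\,Q$ with $Q$ orthogonal, $S$ symmetric and $w=(S,Z)$ small. From (3.1),

$$
G(Y)=-BY(I_p-\tfrac12C)+YY^\top BY+\beta YC .
$$

Expanding with $Q=I_p$, the linear term of the upper block is $\Lambda S+2S\Lambda+2\beta S$. Since $G(YQ)=G(Y)Q$, we obtain

$$
G(Y)=\big(J(w)+O(\|w\|^2)\big)Q,\qquad J(w)=[K\circ S;\ Z\Lambda-B_\perp Z],
$$

where

$$
K_{ij}=a_i+2a_j,\qquad a_i=\lambda_i+\tfrac23\beta>0 . \tag{5.1}
$$

The derivative of $Y\mapsto w$ at $[I_p;0]$ is $\pi[D_1;D_2]=(\operatorname{sym}(D_1),D_2)$. Thus the derivative of $w$ along $MG$ is $\mathcal Jw+O(\|w\|^2)$, where

$$
\mathcal Jw:=\pi\big(MJ(w)\big).
$$

**Proposition 5.1.** *If all eigenvalues of $\mathcal J$ have positive real part, then $\mathcal O$ is attracting. If one has negative real part, then $\mathcal O$ is repelling.*

*Proof.* In the first case, Lyapunov's theorem gives $\mathcal E\succ0$ with $\langle\mathcal Ew,\mathcal Jw\rangle\ge\|w\|^2$. Regard $E=\frac12\langle w,\mathcal Ew\rangle$ as a function of $X$. Near the orbit, $\langle\nabla E,H\rangle\ge\frac12\|w\|^2$ and $\|\nabla E\|\lesssim\|w\|$. Moreover $\|H\|$ is comparable to $\|w\|$, since $J$ is injective. Lemma 4.2 keeps the averages in a small sublevel set of $E$, and Lemma 4.3 gives $E_{k+1}\le(1-c\eta)E_k$ for some $c>0$. Hence $w$, $e_k$ and the steps of $\bar X^{(k)}$ decay geometrically.

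For the second case, note that with identical data every agent applies the map $Y\mapsto Y-\eta MG(Y)$. Near $\mathcal O$, this induces a smooth map $\Psi$ on $w$, whose derivative $I-\eta\mathcal J$ at zero has an eigenvalue of modulus greater than one. Split $w=w_++w_-$ along the eigenvalues of modulus greater than one and at most one. In suitable norms, the derivative expands $w_+$ by at least $\alpha_+$ and $w_-$ by at most $\alpha_-$, where $\alpha_+>\alpha_->1$.

Take a closed ball on which the nonlinear part of $\Psi$ is $\frac12(\alpha_+-\alpha_-)$-Lipschitz in the maximum of the two norms. If the difference $\delta$ of two points of the ball satisfies $\|\delta_+\|\ge\|\delta_-\|$, then $\Psi$ preserves this inequality and multiplies $\|\delta_+\|$ by at least $\frac12(\alpha_++\alpha_-)$. So two distinct points that stay in the ball forever cannot have the same $w_-$. By Fubini's theorem such points form a null set, and so do the corresponding $Y$.

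Finally, $Y\mapsto Y-\eta MG(Y)$ is polynomial, and its derivative at zero is multiplication by the invertible matrix $I_n+\eta M(\frac32B+\beta I_n)$. It is therefore a local diffeomorphism almost everywhere, and preimages of null sets are null. Every initial point whose iterates approach $\mathcal O$ lies in a countable union of such preimages. ∎

### 5.2 Stability Above the Threshold

If $K$ were symmetric, $M$ would have no effect on stability. The relative asymmetry of $K$ has order $1/\beta$, which suggests the threshold $\sqrt\kappa$ again. However, scaling the columns of $J$ commutes with multiplication by $M$, and a suitable scaling reduces the asymmetry to order $1/\beta^3$.

We use the inertia theorem of Ostrowski and Schneider [12]. It states that if $\mathcal E$ is symmetric and $\langle\mathcal Ew,\mathcal Jw\rangle>0$ for all $w\ne0$, then $\mathcal J$ has no eigenvalue on the imaginary axis, and it has as many eigenvalues in the left half-plane as $\mathcal E$ has negative eigenvalues.

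**Theorem 5.2.** *Let $\mathcal O$ be nondegenerate, and put $\delta=\max_i\lambda_i-\min_i\lambda_i$. Suppose that $p\le2$, or that*

$$
\delta^3\sqrt\kappa<3\big(2\beta+3\min_i\lambda_i\big)^3 . \tag{5.2}
$$

*Then $\mathcal O$ is attracting if it is the solution set, and repelling otherwise. In particular, this holds for every nondegenerate orbit when $\beta\ge\kappa^{1/6}$.*

*Proof.* We first find $R=\operatorname{diag}(r_1,\dots,r_p)\succ0$ and $\varepsilon<\kappa^{-1/2}$ such that $\Delta=KR-\operatorname{sym}(KR)$ satisfies

$$
|\Delta_{ij}|\le\varepsilon K_{ij}r_j\qquad\text{for all }i,j. \tag{5.3}
$$

For $p=1$ this is trivial, and for $p=2$ the choice $(r_1,r_2)=(K_{12},K_{21})$ gives $\Delta=0$. In general, put $\alpha_i=a_i^{1/3}$ and $r_i=1/\alpha_i$. Then

$$
2\Delta_{ij}=\frac{\alpha_i^3+2\alpha_j^3}{\alpha_j}-\frac{\alpha_j^3+2\alpha_i^3}{\alpha_i}
=\frac{(\alpha_i-\alpha_j)^3(\alpha_i+\alpha_j)}{\alpha_i\alpha_j}.
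$$

Let $a=\min_ia_i$. The arithmetic–geometric mean inequality gives $K_{ij}r_j\ge3\alpha_i\alpha_j$, and the mean value theorem gives $|\alpha_i-\alpha_j|\le\delta/(3a^{2/3})$. Therefore

$$
\frac{|\Delta_{ij}|}{K_{ij}r_j}\le\frac{|\alpha_i-\alpha_j|^3}{3a}\le\frac{\delta^3}{81a^3}=:\varepsilon ,
$$

and (5.2) says exactly that $\varepsilon\sqrt\kappa<1$.

Now define $\mathcal Ew=\big(\operatorname{sym}(KR)\circ S,\ (Z\Lambda-B_\perp Z)R\big)$. This operator is diagonal in the entries of $w$, and its number of negative eigenvalues is the index of $\mathcal O$. Put $P=J(w)R^{1/2}$ and $P'=[\Delta\circ S;0]\,R^{-1/2}$. By (5.3), $\|P'\|\le\varepsilon\|P\|$. Since the first block of $\mathcal Ew$ is symmetric,

$$
\langle\mathcal Ew,\mathcal Jw\rangle=\langle P-P',MP\rangle\ge(1-\varepsilon\sqrt\kappa)\,\langle P,MP\rangle .
$$

This is positive for $w\ne0$ by nondegeneracy. The inertia theorem and Proposition 5.1 give the conclusion. The last assertion follows from $0\le\lambda_i\le2$. ∎

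**Remark 3.** If $p$ does not exceed the dimension of either view, the solution has $\lambda_i\in[1,2]$. A nondegenerate solution is then attracting whenever $\kappa<9(3+2\beta)^6$, hence for every $\beta>0$ if $\kappa\le6561$. The experiment of [1] that varies $\beta$ has $\kappa=0.97^2/0.96^{60}\approx11$, well inside this range.

### 5.3 Instability Below the Threshold

For $p\ge3$, the remaining asymmetry cannot be scaled away. Indeed, (5.1) gives

$$
K_{12}K_{23}K_{31}-K_{21}K_{32}K_{13}=2(a_1-a_2)(a_2-a_3)(a_3-a_1), \tag{5.4}
$$

while the ratio of these two products is invariant under column scaling. We now turn this defect into an instability.

Fix distinct numbers $m_1,m_2,m_3$. For large $N$, let $\widehat K_{ij}=3N+m_i+2m_j$. Let $q_1,q_2,q_3$ be a right-handed orthonormal basis of $\mathbb R^3$ with $q_3=\mathbf 1/\sqrt3$. For a $3\times3$ matrix $T$, put

$$
t_{ij}=q_i^\top Tq_j,\qquad x_0(T)=t_{33},\qquad x(T)=(t_{11},\ t_{22},\ t_{12}+t_{21},\ t_{13},\ t_{23}).
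$$

**Lemma 5.3.** *Let $T=\widehat K\circ S$, where $S$ is real or complex symmetric. As $N\to\infty$,*

$$
3NS=T+O(\|T\|/N),\qquad\|T-T^\top\|\lesssim\|T\|/N,\qquad\|T\|\lesssim|x_0|+\|x\| .
$$

*Moreover, with $\gamma=(m_1-m_2)(m_2-m_3)(m_3-m_1)/(81\sqrt3)\ne0$,*

$$
\tfrac12(t_{12}-t_{21})=\gamma N^{-3}\big(1+O(N^{-1})\big)\,x_0+O(\|x\|/N). \tag{5.5}
$$

*Proof.* The first two estimates follow from $\widehat K_{ij}=3N+O(1)$. The third follows from $\|T\|\lesssim|x_0|+\|x\|+\|T-T^\top\|$. Thus $(x_0,x)$ are coordinates on the six-dimensional space of these matrices $T$.

If $x_0=0$, then (5.5) follows from the second and third estimates. By linearity, it remains to treat $x_0=1$ and $x=0$. In that case

$$
T=q_3s^\top+\epsilon\,(q_1q_2^\top-q_2q_1^\top),\qquad s=q_3+O(N^{-1}),\qquad \epsilon=O(N^{-1}).
$$

In the standard basis, $\sqrt3\,T_{ij}$ equals $s_j+\epsilon$ for $(i,j)=(1,2),(2,3),(3,1)$, and $s_j-\epsilon$ for the other three off-diagonal positions. Since $S$ is symmetric,

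$$
\prod_{j=1}^3\frac{s_j+\epsilon}{s_j-\epsilon}
=\frac{\widehat K_{12}\widehat K_{23}\widehat K_{31}}{\widehat K_{21}\widehat K_{32}\widehat K_{13}} .
$$

The left side is $1+6\sqrt3\,\epsilon\,(1+O(N^{-1}))$. By (5.4), the right side is $1+6\sqrt3\,\gamma N^{-3}(1+O(N^{-1}))$. Comparing them proves (5.5). ∎

**Theorem 5.4.** *There is an absolute constant $c_3$ such that, for every $\beta>0$, each of the following occurs for some CCA problem with $p=3$, two four-dimensional views, distinct canonical correlations and $\kappa\le c_3(1+\beta)^6$.*

*(a) The solution set is repelling.*

*(b) The orbit of strict saddles spanned by the first, third and fourth canonical pairs is attracting.*

*Proof.* **Step 1: The problems.** Take $(m_1,m_2,m_3,m_4)=(4,3,2,1)$ for (a), and $(4,1,2,3)$ for (b). For $0<\tau\le1/5$ and a $4\times4$ matrix $M_0\succ0$, set

$$
D=\tau\operatorname{diag}(m_1,\dots,m_4),\qquad
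\Sigma_{11}=\Sigma_{22}=M_0,\qquad \Sigma_{12}=M_0^{1/2}DM_0^{1/2}.
$$

Then $\Sigma\succ0$, and the canonical correlations are $\tau m_i$. Passing to normalized sums and differences of the two views gives $B=\operatorname{diag}(I_4+D,I_4-D)$ and leaves $M=\operatorname{diag}(M_0,M_0)$ unchanged. The first three coordinates span the orbit in question.

The operator $\mathcal J$ splits into two blocks. The block of the last four rows is $Z\mapsto M_0(Z\Lambda-(I_4-D)Z)$. It is a product of two positive definite operators, so its eigenvalues are positive.

The other block acts on $S$ and the fourth row $z^\top$. With $N=(1+2\beta/3)/\tau$, we have $K=\tau\widehat K$. After division by $\tau$, this block is

$$
(S,z)\mapsto\pi\big(M_0[T;y^\top]\big),\qquad T=\widehat K\circ S,\quad y=\Gamma z,\quad \Gamma=\operatorname{diag}(m_i-m_4)_{i\le3}.
$$

In Steps 2–4, all entries refer to the basis $q_1,q_2,q_3$.

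**Step 2: The matrix $M_0$.** Fix $\theta\ge1$ and $u\in\mathbb R^2$ with $\|u\|\le1$, to be chosen in Step 5. Put

$$
\omega=\theta N^3,\qquad D_\omega=\operatorname{diag}(\omega,\omega,1),\qquad v=(u_1,u_2,1)^\top,
$$

$$
M_0=\begin{bmatrix}D_\omega&0\\0&1\end{bmatrix}
\begin{bmatrix}I_3&v\\v^\top&1+\|v\|^2\end{bmatrix}
\begin{bmatrix}D_\omega&0\\0&1\end{bmatrix}.
$$

The middle factor is positive definite with determinant one and bounded entries. Hence $\kappa\lesssim\theta^2N^6$. With $\Xi=D_\omega T+vy^\top$, the equations for an eigenvalue $\mu$ are

$$
\operatorname{sym}(D_\omega\Xi)=\mu S,\qquad \Xi^\top v+y=\mu z . \tag{5.6}
$$

**Step 3: Elimination of $S$.** Let $\operatorname{Re}\mu\le1$. We claim that, for large $N$, the first equation of (5.6) implies

$$
|x_0|+\|\hat x\|\lesssim\|y\|,\qquad\text{where }\hat x=\omega x(T), \tag{5.7}
$$

uniformly in $\mu$ and $N$.

Put $\hat\mu=\mu/(3N)$, so that $\mu S=\hat\mu(T+O(\|T\|/N))$. Apply the functionals $x_0(\cdot)$ and $\omega^{-1}x(\cdot)$ to that equation. With $D_0=\operatorname{diag}(1,1,1,\frac12,\frac12)$, this gives

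$$
\begin{aligned}
(1-\hat\mu)\,x_0&=O\big(\|y\|+|\hat\mu|\,\|T\|/N\big),\\
(D_0-\hat\mu\omega^{-2}I_5)\,\hat x&=O\big(\|y\|+\|T\|/\omega+|\hat\mu|\,\|T\|/(\omega N)\big).
\end{aligned}
$$

Since $\operatorname{Re}\hat\mu\le1/(3N)$, the left sides have norms at least constant multiples of $(1+|\hat\mu|)|x_0|$ and $(1+|\hat\mu|\omega^{-2})\|\hat x\|$. By Lemma 5.3, $\|T\|\lesssim|x_0|+\|\hat x\|/\omega$. The first line therefore yields

$$
(1+|\hat\mu|)\,|x_0|\lesssim\|y\|+|\hat\mu|\,\|\hat x\|/(\omega N).
$$

Inserting this into the second line gives

$$
(1+|\hat\mu|\omega^{-2})\|\hat x\|\lesssim\|y\|+N^{-1}(1+|\hat\mu|\omega^{-2})\|\hat x\| .
$$

For large $N$ the last term can be absorbed, and (5.7) follows.

Taking $y=0$ in (5.7) shows that the first equation of (5.6) determines $S$ uniquely from $y$. Write $\Xi^\top v+y=\mathcal L_N(\mu)y$. The matrix $\mathcal L_N(\mu)$ is holomorphic for $\operatorname{Re}\mu<1$. It is also uniformly bounded there, because Lemma 5.3 gives $\|D_\omega T\|\lesssim|x_0|+\|\hat x\|$ for fixed $\theta$. Thus the eigenvalues in this half-plane are the zeros of

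$$
\det\big(\mathcal L_N(\mu)\Gamma-\mu I_3\big), \tag{5.8}
$$

and they lie in a disk independent of $N$.

**Step 4: The limit.** Let $N\to\infty$ with $\mu$ and $y$ bounded. Then $\mu S\to0$, so the first equation of (5.6) forces

$$
\Xi_{11},\quad\Xi_{22},\quad\Xi_{12}+\Xi_{21},\quad\Xi_{13},\quad\Xi_{23},\quad\Xi_{33}\ \longrightarrow\ 0 .
$$

In particular $x_0\to-y_3$. By Lemma 5.3, $t_{31},t_{32}\to0$, so $\Xi_{31}\to y_1$ and $\Xi_{32}\to y_2$. Put $u^\perp=-u_2q_1+u_1q_2$. Then (5.5) gives

$$
\tfrac12(\Xi_{12}-\Xi_{21})\ \longrightarrow\ \tfrac12(u^\perp)^\top y-\theta\gamma\,y_3 .
$$

Consequently, uniformly for bounded $\mu$,

$$
\mathcal L_N(\mu)\ \longrightarrow\ \mathcal L:=2I_3-q_3q_3^\top+\tfrac12u^\perp(u^\perp)^\top-\theta\gamma\,u^\perp q_3^\top .
$$

The last term, produced by the defect (5.4), is the only nonsymmetric one.

**Step 5: Choice of parameters.** Return to the standard basis, and let $k=(0,-9,8)^\top$. Since $\mathbf 1^\top k=-1$, the vector $\sqrt3\,k+q_3$ is orthogonal to $q_3$. For large $\theta$, we may thus take $u^\perp=-(\sqrt3\,k+q_3)/(\theta\gamma)$. Then

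$$
\mathcal L=2I_3+k\mathbf 1^\top+O(\theta^{-2})
=\begin{bmatrix}2&0&0\\-9&-7&-9\\8&8&10\end{bmatrix}+O(\theta^{-2}).
$$

In case (a), $\Gamma=\operatorname{diag}(3,2,1)$, and the eigenvalues of $\mathcal L\Gamma$ tend to $6,-2,-2$ as $\theta\to\infty$. In case (b), $\Gamma=\operatorname{diag}(1,-2,-1)$, and they tend to $2,2,2$. Fix $\theta$ so large that the real parts have these signs.

By Hurwitz's theorem, (5.8) has a zero with negative real part in case (a) for all large $N$. In case (b), it has no zero in the closed left half-plane for large $N$, since such zeros are bounded and would accumulate at an eigenvalue of $\mathcal L\Gamma$. Let $N_0\ge5$ be such that both statements hold for $N\ge N_0$, and take $\tau=1/N_0$. Then $N=N_0(1+2\beta/3)$ and $\kappa\lesssim(1+\beta)^6$. Proposition 5.1 completes the proof. ∎

**Remark 4.** The proof allows any $\tau\le1/5$ with $(1+2\beta/3)/\tau\ge N_0$. So (5.2) is also sharp, up to a constant, in its dependence on $\delta$. For large $\beta$, the canonical correlations can be $0.8,0.6,0.4,0.2$. Part (a) extends to every $p>3$ by appending $p-3$ uncoupled canonical pairs with unit variances and correlation $4\tau$, because the unstable block of $\mathcal J$ remains invariant.

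**Remark 5.** For the corrected algorithm, the expansion of Section 5.1 holds with $K$ replaced by $\operatorname{sym}(K)$. The proofs of Proposition 5.1 and Theorem 5.2 then apply with $R=I_p$ and $\Delta=0$. Hence, for all $\beta>0$, $p$ and $\kappa$, a nondegenerate solution set attracts the corrected algorithm and every nondegenerate saddle orbit repels it.

## 6 Conclusion

The gradient approximation in CDADT makes its convergence depend on the coordinates in which the data are recorded. The penalty needed to compensate has order $\kappa^{1/2}$ for general objectives. For the local behavior on CCA with at least three components, it has order $\kappa^{1/6}$. Evaluating the local gradients at a tracked estimate of $\mathcal A(X)$ removes this dependence.

Two matters are left open. Our sharp CCA threshold concerns the stability of stationary orbits, and we have not proved that a penalty of order $\kappa^{1/6}$ also excludes nonconvergent trajectories away from them. For that, our guarantee is the $\kappa^{1/2}$ bound of Theorem 4.5. We have also not optimized the admissible stepsize.

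## References

[1] L. Wang, N. Xiao and X. Liu. A double tracking method for optimization with decentralized generalized orthogonality constraints. arXiv:2409.04998, 2024.

[2] N. Xiao, X. Liu and K.-C. Toh. Dissolving constraints for Riemannian optimization. *Math. Oper. Res.* 49, 2024.

[3] L. Jiang, X. Liu and N. Xiao. A smooth locally exact penalty method for optimization problems over generalized Stiefel manifolds. arXiv:2602.05631, 2026.

[4] Y. Zhang, X. Liu, N. Xiao and C. Tang. Improved penalty function approaches for optimization problems with general orthogonality. arXiv:2604.26484, 2026.

[5] B. Gao, X. Liu and Y. Yuan. Parallelizable algorithms for optimization problems with orthogonality constraints. *SIAM J. Sci. Comput.* 41, 2019.

[6] L. Wang and X. Liu. Decentralized optimization over the Stiefel manifold by an approximate augmented Lagrangian function. *IEEE Trans. Signal Process.* 70, 2022.

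[7] B. Gao, G. Hu, Y. Kuang and X. Liu. An orthogonalization-free parallelizable framework for all-electron calculations in density functional theory. *SIAM J. Sci. Comput.* 44, 2022.

[8] S. Vary, P. Ablin, B. Gao and P.-A. Absil. Optimization without retraction on the random generalized Stiefel manifold. *ICML*, 2024.

[9] M. Zhu and S. Martínez. Discrete-time dynamic average consensus. *Automatica* 46, 2010.

[10] G. Qu and N. Li. Harnessing smoothness to accelerate distributed optimization. *IEEE Trans. Control Netw. Syst.* 5, 2018.

[11] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 2019.

[12] A. Ostrowski and H. Schneider. Some theorems on the inertia of general matrices. *J. Math. Anal. Appl.* 4, 1962.

[13] D. Carlson. A new criterion for $H$-stability of complex matrices. *Linear Algebra Appl.* 1, 1968.

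[14] F. P. Kelly. *Reversibility and Stochastic Networks.* Wiley, 1979.
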